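\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Prescribing the evolution of optimal matchings\\ with concave costs on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider optimal matchings of points on the line for the cost $|x-y|^p$, $0<p<1$, and ask what the solution at one exponent says about the solution at another. At a macroscopic scale it says nothing. As $p$ runs through a compact subset of $(0,1)$, the long arcs of one fixed configuration can follow any continuous motion, to any accuracy. Its dual potentials, which are the wages in the labour market interpretation, can follow any continuous family of $p$-H\"older functions with constant one. There is, however, a speed limit. For $n$ alternating pairs in $[0,1]$ and $p\in[p_0,p_1]$, the largest possible number of macroscopic rearrangements has exact order $\sqrt{n^{1-p_0}/\log n}$.
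\end{abstract}

\section{Introduction}

\subsection{The model}

A \emph{configuration} of $n$ pairs is a list $x_1<y_1<\dots<x_n<y_n$ of real numbers. A concave matching problem with distinct points on the line splits into independent layers of this form, up to exchanging the two types \cite[Section 3]{Buklei}. Consecutive points of the list are \emph{neighbours}. A \emph{matching} is a permutation $\pi\in S_n$, and its \emph{arcs} are the pairs $(x_i,y_{\pi(i)})$. For $0<p<1$ put
\[
C_p(\pi)=\sum_{i=1}^n|x_i-y_{\pi(i)}|^p,\qquad F(p)=\min_\pi C_p(\pi).
\]
We call the identity permutation the \emph{ordered} matching.

A \emph{potential} at $p$ is a function $\phi:\R\to\R$ such that
\[
|\phi(s)-\phi(t)|\le|s-t|^p\quad\text{for all }s,t,\qquad \sum_i\bigl(\phi(y_i)-\phi(x_i)\bigr)=F(p).
\]
Potentials exist by Kantorovich--Rubinstein duality \cite{Santambrogio}. Each satisfies $\phi(y)-\phi(x)=|x-y|^p$ on every arc of every optimal matching. If the $x_i$ are workers, the $y_i$ are jobs and $|x-y|^p$ is the output lost to mismatch, then $\phi$ is an equilibrium wage schedule.

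\subsection{Main question}

Buklei \cite{Buklei} counts the transitions of the optimal matching as $p$ varies, and observes that a matching can lose optimality and later regain it. This excludes the simplest law of comparative statics. We ask whether any law remains: \emph{which evolutions of the matching and of the wages can be produced by changing only the exponent, and how fast can they be?}

To measure speed we need to disregard switches between nearly tied matchings. Two arcs \emph{$\eps$-cross} if they span intervals $[s_1,s_3]$ and $[s_2,s_4]$ with $s_{j+1}-s_j\ge\eps$ for $j=1,2,3$. Lemma \ref{lem:gap} shows that such a change never comes from a near tie.

\begin{definition}
Fix $\eps>0$ and $0<p_0<p_1<1$. A configuration has \emph{$k$ rearrangements} if there are $q_0<\dots<q_k$ in $[p_0,p_1]$ and matchings $\pi_i$, optimal at $q_i$, such that some arc of $\pi_{i-1}$ $\eps$-crosses some arc of $\pi_i$ for each $i=1,\dots,k$. Let $W_n^*$ be the largest such $k$ over configurations of at most $n$ pairs in $[0,1]$.
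\end{definition}

\subsection{Main results}

\begin{theorem}\label{thm:motion}
Let $P\subset(0,1)$ be compact, let $z_1(p)<\dots<z_{2m}(p)$ be continuous functions on $P$, and let $\eps>0$. There is a configuration, with neighbours less than $\eps$ apart, that has the following property. For every $p\in P$ and every matching optimal at $p$, exactly $2m$ points are not matched to a neighbour, and the $i$-th of them from the left is within $\eps$ of $z_i(p)$.
\end{theorem}

These $2m$ points are necessarily matched optimally among themselves. A fixed configuration can therefore display the optimal matching of a moving one.

\begin{corollary}\label{cor:patterns}
Let $q_1,\dots,q_k\in(0,1)$ be distinct, and let $\mathcal M_1,\dots,\mathcal M_k$ be any non-crossing pairings of $\{1,\dots,2m\}$. There is a configuration in which, for each $i$, the arcs between non-neighbours of every optimal matching at $q_i$ form the pattern $\mathcal M_i$.
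\end{corollary}

For wages, the H\"older condition in the definition of a potential is the only constraint. This is so even if no worker ever changes job.

\begin{theorem}\label{thm:wages}
Let $P\subset(0,1)$ be compact and let $\eps>0$. Let $(p,t)\mapsto\Phi_p(t)$ be continuous on $P\times[0,1]$, with $\Phi_p(0)=0$ and $|\Phi_p(s)-\Phi_p(t)|\le|s-t|^p$. There is a configuration in $\R$ such that, for every $p\in P$, the ordered matching is the unique optimum, and every potential $\phi$ with $\phi(0)=0$ satisfies $|\phi-\Phi_p|\le\eps$ on $[0,1]$.
\end{theorem}

A law does appear once the number of points is taken into account.

\begin{theorem}\label{thm:speed}
Fix $0<p_0<p_1<1$ and $0<\eps<1/3$. There are $c_1,c_2>0$ such that, for all large $n$,
\[
c_1\sqrt{\frac{n^{1-p_0}}{\log n}}\;\le\;W_n^*\;\le\;c_2\sqrt{\frac{n^{1-p_0}}{\log n}}.
\]
\end{theorem}

\begin{remark}
The lower bound holds in a stronger form. At this many exponents, the endpoints of the long arcs can be prescribed independently of each other (Lemma \ref{lem:list}). Theorem \ref{thm:motion} cannot include $p=1$, where the ordered matching is the unique optimum of every configuration.
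\end{remark}

\subsection*{Structure of the paper}

Section \ref{sec:lit} discusses earlier work. Section \ref{sec:tools} reduces the control of long arcs to the construction of suitable dual variables. Section \ref{sec:univ} proves Theorems \ref{thm:motion} and \ref{thm:wages}. The two halves of Theorem \ref{thm:speed} are proved in Sections \ref{sec:upper} and \ref{sec:lower}.

\section{Literature review}\label{sec:lit}

The structure of optimal transport for a fixed concave cost is due to Gangbo and McCann \cite{GM} and, on the line, to McCann \cite{McCann}. Delon, Salomon and Sobolevski \cite{DSS} test optimality with alternating sums of costs along a chain of points. The reduced costs in Section \ref{sec:univ} are their local indicators. Boerma, Tsyvinski, Wang and Zhang \cite{BTWZ} develop the labour market model, including its wages. On the dependence on the cost, Juillet \cite{Juillet} and Kanoria \cite{Kanoria} study the limit in which it becomes linear. Ottolini and Steinerberger \cite{OS} compare the optimum with the greedy matching, which does not depend on $p$.

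The closest work is that of Buklei \cite{Buklei}, who places the largest number of transitions between $c\,n\alpha(n)$ and $n^{C\log n}$, where $\alpha$ is the inverse Ackermann function. We count a different quantity and do not improve those bounds. We borrow from that paper the device of shifting a $y$-point away from the midpoint of two $x$-points, so that cost differences become exponential sums. There the shifts break a near tie between the possible partners of one distant point, and they may be as small as one likes. Here the sums must have order one for a whole interval of exponents, while the points stay in a bounded set and the gaps between them tend to zero.

Theorems \ref{thm:motion} and \ref{thm:wages} are in the spirit of the Sonnenschein--Mantel--Debreu theorem \cite{Debreu}, by which aggregate excess demand obeys only the obvious constraints. Deriving universality from Runge's theorem is a classical idea; see the survey \cite{GE}. The square root in Theorem \ref{thm:speed} has the same origin as in the approximation of convex functions by piecewise linear ones \cite{Rote}. We know of no earlier results of these kinds for optimal matchings.

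\section{Set-up and tools}\label{sec:tools}

Throughout, $P\subset(0,1)$ is compact, $p_0=\min P$ and $p_1=\max P$. All constants may depend on $P$. Dilating the line by $\lambda$ multiplies costs and potentials by $\lambda^p$ and preserves optimal matchings, so we work in $[0,1]$.

\begin{theorem}[McCann \cite{McCann}]\label{thm:nc}
For $0<p<1$, any two arcs of an optimal matching span intervals that are disjoint or nested.
\end{theorem}

The next lemma is a variant of McCann's rule of three. Put $\theta=\min_{p\in P}(1-2^{p-1})^{1/p}\in(0,1)$.

\begin{lemma}\label{lem:sep}
In a matching optimal at $p\in P$, distinct endpoints of arcs longer than $\eta$ are at least $\theta\eta$ apart. For a configuration in $[0,1]$ there are thus at most $1/(\theta\eta)$ such arcs.
\end{lemma}

\begin{proof}
The claim is clear for the two ends of one arc. Take endpoints of opposite types, at distance $D$, on different arcs of lengths $a,b>\eta$. Exchanging partners cannot lower the cost, so
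\[
a^p+b^p\le D^p+(a+b+D)^p\le 2D^p+(a+b)^p.
\]
Since $a^p+b^p-(a+b)^p$ increases in $a$ and in $b$, we get $2D^p\ge(2-2^p)\eta^p$.

Between two endpoints of the same type, the other type is in excess. Hence some point of the other type lies between them and is matched outside the open interval that they bound. Its arc ends at one of the two points or passes over one of them. In both cases it is longer than $\eta$, using Theorem \ref{thm:nc} in the second. This reduces the claim to the case of opposite types.
\end{proof}

Given $p$ and a function $\Psi$ on the points of a configuration, the \emph{reduced cost} of a pair is
\[
R(x,y)=|x-y|^p-\Psi(y)+\Psi(x).
\]
The total reduced cost of a matching $\pi$ differs from $C_p(\pi)$ by a constant, so the two have the same minimisers.

\begin{definition}\label{def:imitate}
A configuration in $[0,1]$ \emph{imitates} a function $\Phi$ at $p$, with \emph{accuracy} $\gamma$ and \emph{range} $\eta$, if there are a function $\Psi$ and a set of \emph{marked} points such that:
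\begin{enumerate}
\item[(a)] $|\Psi-\Phi|\le\gamma$ at all points of the configuration;
\item[(b)] $R(x,y)\ge0$ whenever $|x-y|\le\eta$;
\item[(c)] each subinterval of $[0,1]$ of length $\gamma$ contains marked points of both types;
\item[(d)] after removing any marked points whose types read $x,y,\dots,x,y$ from left to right, the other points can be matched with $R=0$ on every arc.
\end{enumerate}
\end{definition}

A \emph{target} is a list $z=(z_1<\dots<z_{2m})$ in $[0,1]$. We view it as a configuration, with minimum cost $F^z(p)$.

\begin{definition}
Let $0<\sigma<1$, and let $v_1,\dots,v_{2m}$ satisfy
\begin{equation}\label{eq:profile}
|v_i-v_j|\le|z_i-z_j|^p+\frac{\sigma}{2m},\qquad \sum_i(-1)^iv_i\ge F^z(p)-\frac{\sigma}{2m}.
\end{equation}
The continuous function $\Phi$ with $\Phi(z_i)=v_i+(-1)^i\sigma$ that is affine between consecutive $z_i$ and constant on the two outer half-lines is a \emph{$\sigma$-profile} of $z$ at $p$.
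\end{definition}

The values of a potential of $z$ satisfy \eqref{eq:profile}, so profiles exist. If the gaps of $z$ are at least $d$, every profile is $(4/d)$-Lipschitz, whatever the value of $\sigma$.

\begin{lemma}\label{lem:long}
Given $m\ge1$ and $d,\eta,\eps\in(0,1)$, there are $\sigma,\gamma>0$ with the following property. Let $p\in P$, and let $z$ be a target of $2m$ points with gaps at least $d$. Suppose that a configuration imitates a $\sigma$-profile of $z$ at $p$, with accuracy $\gamma$ and range $\eta$. Then every optimal matching at $p$ has exactly $m$ arcs longer than $\eta$, and their $i$-th endpoint from the left is within $\eps$ of $z_i$.
\end{lemma}

\begin{proof}
Decrease $\eps$ so that $2\eps<\min(d,\theta\eta)$. Put $k_0=1/(\theta\eta)$ and
\[
\mu=\min_{p\in P,\ \eta\le u\le1}\Bigl(u^p-\frac{(u-\eps)^p+(u+\eps)^p}{2}\Bigr)>0.
\]
Fix $0<\sigma<\mu/(3k_0+4)$, and let $\gamma\le\sigma/(4m)$ be small. Call an arc \emph{long} if it is longer than $\eta$.

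\emph{A lower bound for each arc.} Let $\Phi$ be the profile, and put $S(s,t)=|s-t|^p-\Phi(t)+\Phi(s)$ for $s,t\in\R$. For fixed $s$, the function $S(s,\cdot)$ is concave between consecutive points of $\{s,z_1,\dots,z_{2m}\}$ and increases towards $\pm\infty$ beyond them. Its minimum is therefore attained on this set. The same holds with the variables exchanged. Since $S(s,s)=0$, the first condition in \eqref{eq:profile} gives $S\ge-2\sigma-\sigma/(2m)$ everywhere. By (a), $|R-S|\le2\gamma$, so for every pair
\begin{equation}\label{eq:each}
R\ge-2\sigma-\sigma/m\ge-3\sigma.
\end{equation}

\emph{There are at least $m$ long arcs.} By (c), choose a marked point of the type of $z_i$ within $\gamma$ of each $z_i$. Pair these points as in an optimal matching of $z$, and match the others using (d). For small $\gamma$ the total reduced cost is at most
\[
F^z(p)-\sum_i(-1)^i\Phi(z_i)+m(2\gamma)^p+2m(1+4/d)\gamma\le-2m\sigma+\sigma/m.
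\]
On the other hand, by (b) and \eqref{eq:each}, a matching with fewer than $m$ long arcs has total at least $-(m-1)(2\sigma+\sigma/m)=-2m\sigma+\sigma+\sigma/m$. Such a matching is not optimal.

\emph{Their endpoints are near the target.} An optimal matching has negative total reduced cost and at most $k_0$ long arcs. By (b) and \eqref{eq:each}, each long arc $(x,y)$ has $R(x,y)\le3k_0\sigma$, and so $S(x,y)\le(3k_0+1)\sigma$. Suppose that $y$ is at distance at least $\eps$ from every $z_i$. Then $\Phi$ is affine on $[y-\eps,y+\eps]$, and
\[
S(x,y)\ge\frac{S(x,y-\eps)+S(x,y+\eps)}2+\mu\ge\mu-3\sigma.
\]
This contradicts the choice of $\sigma$. The same argument applies to $x$.

Thus every endpoint of a long arc is within $\eps$ of some $z_i$. By Lemma \ref{lem:sep}, each $z_i$ accounts for at most one of them. As there are at least $2m$ endpoints, each accounts for exactly one, and they are in the right order because $2\eps<d$.
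\end{proof}

\section{Proof of the universality theorems}\label{sec:univ}

We build one configuration that imitates a given $\Phi_p$ for all $p\in P$. Fix $\rho$ with $2^{-1/p_1}<\rho<1/2$, so that
\[
2\rho<1<2\rho^p\qquad(p\in P).
\]
The plan is as follows.

\medskip\noindent\emph{Step 1.} Approximate any continuous function of $p$ by $\sum_jc_j\rho^{jp}$ with $|c_j|\le2^j$. This uses $2\rho^p>1$.

\smallskip\noindent\emph{Step 2.} Realise the $j$-th term with about $2^j$ cells of size $\rho^j$. They fit into a bounded interval because $2\rho<1$.

\smallskip\noindent\emph{Step 3.} The terms can be huge and must cancel. Ordering the cells like the gaps of a Cantor set makes them cancel on every subinterval.

\subsection{Approximation by exponentials}

\begin{lemma}\label{lem:runge}
Every continuous $f:P\to\R$ is a uniform limit of finite sums $\sum_{j\ge0}c_j\rho^{jp}$ with real coefficients $|c_j|\le2^j$.
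\end{lemma}

\begin{proof}
By the Weierstrass theorem we may assume that $f(p)=Q(\rho^p)$ for a real polynomial $Q$. Runge's theorem \cite[Chapter 13]{Rudin} says that a function holomorphic near a compact set with connected complement is a uniform limit of polynomials on that set. Apply it to the disjoint union of the disc $|u|\le1/2$ and the segment $[\rho^{p_1},\rho^{p_0}]$, with the function equal to $0$ near the disc and to $Q$ near the segment. The approximating polynomials $\sum c_ju^j$ are eventually bounded by $1$ on the disc, so $|c_j|\le2^j$ by Cauchy's estimates. Replace the coefficients by their real parts.
\end{proof}

\subsection{Placing the points}

Let $\Phi_p(t)$ be continuous on $P\times[0,1]$ and $L$-Lipschitz in $t$. Since constants can be added to $\Psi$, we may assume $\Phi_p(0)=0$. Put
\[
\kappa=\frac{p_0\rho}{1+\rho},\quad B=\frac2{1-\rho^{p_0}}+\frac2{2\rho^{p_1}-1},\quad \nu=\frac{\kappa}{8B},\quad \Lambda=\frac{2(1+\rho)}{(1-\rho)(1-2\rho)}.
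\]
Let $w(p)=(1+\nu)^p-(1-\nu)^p$, so that $0<w(p)\le4\nu$. For a large integer $N$, put
\[
\delta=\frac1{\Lambda N},\qquad r_j=\delta\rho^j,\qquad h_j=\frac{2^{-j}}N .
\]
Call the intervals $[(i-1)/N,i/N]$ \emph{periods}. By Lemma \ref{lem:runge} there are $K$ and $|c_{ij}|\le2^j$ with
\[
\Bigl|w(p)\sum_{j=0}^Kc_{ij}r_j^p-N\bigl(\Phi_p(\tfrac iN)-\Phi_p(\tfrac{i-1}N)\bigr)\Bigr|\le\frac1N\qquad(p\in P,\ 1\le i\le N).
\]
Let $A_j$ be the continuous function with $A_j(0)=0$ and slope $c_{ij}$ on the $i$-th period. It is $(1/h_j)$-Lipschitz. The function
\[
G_p(t)=w(p)\sum_{j=0}^Kr_j^pA_j(t)
\]
is $(L+1)$-Lipschitz, and $|G_p-\Phi_p|\le(2L+2)/N$.

Let $T_j$ be the set of midpoints of the partition of $[0,1]$ into intervals of length $h_j$. The sets $T_0,\dots,T_K$ are disjoint, and we call their elements \emph{labels}. For $s\in T_j$ put
\[
e(s)=\lfloor A_j(s+h_j/2)\rfloor-\lfloor A_j(s-h_j/2)\rfloor\in\{-1,0,1\}.
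\]

A \emph{cell} of radius $r$ and charge $e$ is an interval of length $2r$, with an $x$-point at its left end and a $y$-point at distance $(1+\nu e)r$ from that end. To a label $s\in T_j$ associate a \emph{block} of consecutive cells of radii
\[
r_K,\dots,r_{j+1},\ r_j,\ r_{j+1},\dots,r_K .
\]
Its central cell has charge $e(s)$ and the others have charge $0$. Lay the blocks end to end from $0$, in the order of their labels. This is the configuration. The radii of adjacent cells differ by a factor of at most $1/\rho$.

Each period contains $2^j$ labels from $T_j$. The total length of its blocks does not depend on the period, and increases to $\Lambda\delta=1/N$ as $K\to\infty$. Adding zero coefficients, we take $K$ so large that this length is at least $1/N-1/N^2$.

The first and last cells are central, so every $x$-point other than $x_1=0$ lies between two successive central cells. Let $t(x)$ be the average of their labels, and let $t(x_1)=0$. If $x$ belongs to a block of some period, then $t(x)$ lies in that period. Hence $|t(x)-x|\le2/N$.

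Finally, define $\Psi_p$ by $\Psi_p(x_1)=0$ and the requirement that $R=0$ for all neighbours. Across a cell of radius $r$ and charge $e$, it increases by $e\,w(p)r^p$.

\subsection{Estimating the increments}

\begin{lemma}\label{lem:incr}
Let $x<x'$ be $x$-points, and put $D=x'-x$, $t=t(x)$, $t'=t(x')$. For every $p\in P$,
\begin{align}
\bigl|\Psi_p(x')-\Psi_p(x)-G_p(t')+G_p(t)\bigr|&\le\tfrac\kappa2\min(D,\delta)^p,\label{eq:round}\\
t'-t&\le2\Lambda\max(D,\delta)^{1-p}D^p.\label{eq:time}
\end{align}
\end{lemma}

\begin{proof}
The central cells between $x$ and $x'$ are those with labels in $(t,t')$. If there are none, both left-hand sides vanish. Otherwise let $l$ be the least index such that $T_l$ meets $(t,t')$. Then $r_l\le\min(D,\delta)$. The expression inside the modulus in \eqref{eq:round} equals $w(p)\sum_jr_j^pE_j$, where
\[
E_j=\sum_{s\in T_j\cap(t,t')}e(s)-A_j(t')+A_j(t).
\]
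If $T_j$ meets $(t,t')$, the sum telescopes to $\lfloor A_j(u')\rfloor-\lfloor A_j(u)\rfloor$ with $|u-t|,|u'-t'|\le h_j/2$, so $|E_j|\le2$. If it does not, then $t'-t\le h_j$ and $|E_j|\le(t'-t)/h_j\le1$. For $j<l$ we have $t'-t\le h_{l-1}$, and this improves to $|E_j|\le2^{j-l+1}$. Therefore
\[
\sum_jr_j^p|E_j|\le2r_l^p\Bigl(\sum_{i\ge0}\rho^{ip}+\sum_{i\ge1}(2\rho^p)^{-i}\Bigr)\le Br_l^p.
\]
As $w(p)B\le\kappa/2$, this proves \eqref{eq:round}.

If $l\ge1$, then $t'-t\le h_{l-1}=2\Lambda\delta\,2^{-l}\le2\Lambda\delta\rho^{lp}=2\Lambda\delta^{1-p}r_l^p$. If $l=0$ and $(t,t')$ contains $k$ labels from $T_0$, then $D\ge2k\delta$ and $t'-t\le(k+1)/N\le\Lambda D$. Both cases give \eqref{eq:time}.
\end{proof}

\begin{lemma}\label{lem:cantor}
For every $L$ there is $\eta\in(0,1)$ with the following property. Let $\Phi_p(t)$ be continuous on $P\times[0,1]$ and $L$-Lipschitz in $t$, and let $\gamma>0$. Then one configuration imitates $\Phi_p$ at every $p\in P$, with accuracy $\gamma$ and range $\eta$. Moreover, $R=0$ for neighbours, and $R>0$ for all other pairs at distance at most $\eta$.
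\end{lemma}

\begin{proof}
Choose $\eta\in(0,1)$ with $2(L+1)\Lambda\eta^{1-p_1}<\kappa/2$. Use the construction above with $\delta\le\eta$, and mark all points. For large $N$, property (c) is clear. Property (a) follows from \eqref{eq:round} with $x=x_1$, the bounds on $|G_p-\Phi_p|$ and $|t(x)-x|$, and $|\Psi_p(y_i)-\Psi_p(x_i)|\le(2\delta)^p$. In (d), the remaining points form runs of even size, which can be paired into neighbours.

Now let $x,y$ be non-neighbours with $|x-y|\le\eta$. Let $x'$ be the neighbour of $y$ on the side of $x$, and put $a=|y-x'|$ and $D=|x'-x|$. Then
\[
R(x,y)=(a+D)^p-a^p-\bigl(\Psi_p(x')-\Psi_p(x)\bigr).
\]
If the cell of $y$ has radius $r$, then $a\le2r$ and $D\ge2\rho r$. So $a\le D/\rho$, and
\[
(a+D)^p-a^p\ge pD(a+D)^{p-1}\ge\kappa D^p.
\]
By Lemma \ref{lem:incr},
\[
|\Psi_p(x')-\Psi_p(x)|\le\bigl(\kappa/2+2(L+1)\Lambda\eta^{1-p_1}\bigr)D^p<\kappa D^p.
\]
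Hence $R(x,y)>0$, which also gives (b).
\end{proof}

\subsection{Prescribing arcs and wages}

\begin{proof}[Proof of Theorem \ref{thm:motion}]
Rescale so that all $z_i(p)$ lie in $[0,1]$, and let $d\in(0,1)$ be a lower bound for their gaps. Take $\eta$ from Lemma \ref{lem:cantor} with $L=4/d$. Then take $\sigma,\gamma$ from Lemma \ref{lem:long}, with $\gamma<\min(\eps,\eta)$.

For $q\in P$, the values of a potential of $z(q)$ at its points satisfy \eqref{eq:profile} for $z(p)$ and $p$ whenever $p$ is near $q$. These conditions are convex in $v$, so a partition of unity gives a continuous solution $v(p)$ on $P$. Apply Lemma \ref{lem:cantor} to the resulting profiles. By Lemma \ref{lem:long}, every optimal matching has $m$ arcs longer than $\eta$, with endpoints as required. They join non-neighbours, because neighbours are at most $\gamma$ apart.

By Theorem \ref{thm:nc}, no other arc passes over one of these $2m$ endpoints. Each run of the remaining points is therefore matched within itself. Pairing it into neighbours has reduced cost zero, while any other pairing by arcs of length at most $\eta$ has positive reduced cost. So every run is paired into neighbours.
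\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:patterns}]
For each $p$, every non-crossing pairing is the unique optimum of some target. To see this by induction, delete a pair of consecutive indices, realise the remaining pairing, and insert two points near a new location $u$ in the appropriate gap. If the two points coincided with $u$, every optimal matching would pair them, since $|x-u|^p+|u-y|^p>|x-y|^p$. A unique optimum persists under small perturbations, which completes the induction. For the same reason, the corollary now follows from Theorem \ref{thm:motion} with $P=\{q_1,\dots,q_k\}$ and $\eps$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wages}]
Choose $\ell>0$ with $1/2+\ell^p\le(1/2-\ell)^p$ for all $p\in P$. After an affine change of variable and subtraction of a constant, we may assume that $\Phi_p$ is given on $J=[1/2-\ell,1/2+\ell]$ and vanishes at $1/2$. Set $\Phi_p(0)=-1/2$ and $\Phi_p(1)=1/2$. The H\"older condition then holds on $E=J\cup\{0,1\}$. The formula $\min_{s\in E}(\Phi_p(s)+|t-s|^p)$ extends $\Phi_p$ to $\R$, keeping this condition and joint continuity. It suffices to make the oscillation of $\phi-\Phi_p$ on $[0,1]$ uniformly small for all potentials $\phi$.

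For small $\sigma>0$ put
\[
\widetilde\Phi_p(t)=\frac{1-\sigma}\sigma\int_t^{t+\sigma}\Phi_p(s)\,ds.
\]
This function is $(1/\sigma)$-Lipschitz, has H\"older constant at most $1-\sigma$, and is within $2\sigma^{p_0}$ of $\Phi_p$ on $[0,1]$. Apply Lemma \ref{lem:cantor} to it with $\gamma<\sigma\eta/2$. For $|x-y|>\eta$ we get $R(x,y)\ge\sigma\eta^p-2\gamma>0$. Thus $R>0$ for all non-neighbours, and the ordered matching is the unique optimum.

Let $\phi$ be a potential. Then $\phi(y_i)-\phi(x_i)=|y_i-x_i|^p$ and $\phi(y_i)-\phi(x_{i+1})\le|x_{i+1}-y_i|^p$, while $\Psi_p$ satisfies both relations with equality. So $\phi-\Psi_p$ is nondecreasing along the configuration. Its total increase is at most
\[
|y_n-x_1|^p-\Psi_p(y_n)+\Psi_p(x_1)\le1-\Phi_p(1)+\Phi_p(0)+O(\sigma^{p_0})=O(\sigma^{p_0}).
\]
By (a), (c) and the H\"older condition, $\phi-\Phi_p$ has oscillation $O(\sigma^{p_0})$ on $[0,1]$.
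\end{proof}

\section{Proof of the upper bound}\label{sec:upper}

From now on $P=[p_0,p_1]$. Each rearrangement lowers the slope of the normalised optimal cost by a definite amount, and the total decrease available is bounded.

\begin{lemma}\label{lem:gap}
There is $b>0$, depending on $\eps$ and $P$, such that the following holds for configurations in $[0,1]$. If $\pi'$ is optimal at $p\in P$ and an arc of $\pi$ $\eps$-crosses an arc of $\pi'$, then $C_p(\pi)\ge F(p)+b$.
\end{lemma}

\begin{proof}
Let the two arcs span $[s_1,s_3]$ and $[s_2,s_4]$. Exchanging their $y$-points gives either $[s_1,s_2],[s_3,s_4]$ or $[s_1,s_4],[s_2,s_3]$. The first outcome is cheaper by monotonicity and the second by strict concavity. By compactness the saving is at least some $b>0$. After this exchange, the multiset union of $\pi$ and $\pi'$ is still a $2$-regular bipartite multigraph, so it splits into two matchings. Hence $C_p(\pi)+C_p(\pi')-b\ge2F(p)$.
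\end{proof}

\begin{lemma}\label{lem:deriv}
Consider at most $n$ pairs in $[0,1]$, and let $\pi$ be optimal at some exponent in $P$. Then $f(p)=n^pC_p(\pi)$ satisfies $|f'|,|f''|\le C_0n$ on $P$, where $C_0$ depends only on $P$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:sep}, the $j$-th longest arc has length $d_j\le1/(\theta j)$. Put $p_2=(1+p_1)/2$. There is $C$ such that $u^p(|\log u|+\log^2u)\le C(1+u^{p_2})$ for all $u>0$ and $p\in P$. Since $f(p)=\sum_j(nd_j)^p$ and $p_2<1$, both derivatives are bounded by
\[
C\sum_{j=1}^n\Bigl(1+\Bigl(\frac n{\theta j}\Bigr)^{p_2}\Bigr)=O(n).\qedhere
\]
\end{proof}

\begin{lemma}
For $n\ge2$ we have $(W_n^*)^2\le\dfrac{3C_0}{b}\cdot\dfrac{n^{1-p_0}}{\log n}$.
\end{lemma}

\begin{proof}
Take $k$ rearrangements, with exponents $q_i$ and matchings $\pi_i$. Put $f_i(p)=n^pC_p(\pi_i)$ and $\Delta_i=q_i-q_{i-1}$. The difference $f_{i-1}-f_i$ is at most $0$ at $q_{i-1}$, and at least $bn^{q_i}$ at $q_i$ by Lemma \ref{lem:gap}. So its derivative is at least $bn^{q_i}/\Delta_i$ somewhere in between. By Lemma \ref{lem:deriv},
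\[
f_{i-1}'(q_{i-1})-f_i'(q_i)\ge\frac{bn^{q_i}}{\Delta_i}-C_0n\Delta_i.
\]
The left-hand sides telescope to at most $2C_0n$, so $\sum_in^{q_i}/\Delta_i\le3C_0n/b$. Also
\[
\sum_i\Delta_in^{-q_i}\le\int_{p_0}^\infty n^{-p}\,dp=\frac{n^{-p_0}}{\log n}.
\]
By the Cauchy--Schwarz inequality, $k^2$ is at most the product of these two sums.
\end{proof}

\section{Proof of the lower bound}\label{sec:lower}

The construction of Section \ref{sec:univ} gives no useful bound on the number of points. To attain the speed limit we let the short arcs undergo transitions of their own.

\medskip\noindent\emph{Step 1.} Four points with a transition at a chosen exponent give a function of $p$ with one corner.

\smallskip\noindent\emph{Step 2.} A second difference of such functions acts almost entirely at one of the sampled exponents.

\smallskip\noindent\emph{Step 3.} Spreading these units along the line controls each sampled exponent separately.

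\subsection{Four points with a prescribed transition}

For $q\in(0,1)$, the expression $1+\beta^q-2((1-\beta)/2)^q$ has positive derivative in $\beta$. It is negative at $\beta=0$ and positive at $\beta=1/3$. It therefore has a unique zero $\beta(q)\in(0,1/3)$, which is smooth in $q$. Put
\[
u(q)=\frac{1-\beta(q)}2,\qquad g(p,q)=1+\beta(q)^p-2u(q)^p,\qquad H(p,q)=\max\{g(p,q),0\}.
\]
By Descartes' rule for exponential sums \cite{Jameson}, the number of real zeros of $g(\cdot,q)$, counted with multiplicity, is at most the number of sign changes of its coefficients ordered by base. As $1>u>\beta$, there are two sign changes. The zeros are thus $0$ and $q$, and both are simple. Since $g\to1$ as $p\to\infty$, we have $g<0$ for $0<p<q$, $g>0$ for $p>q$, and $\partial_pg(q,q)>0$.

Given $k\ge1$ and large $n$, put $h=1/(k\log n)$ and $q_j=p_0+jh$ for $0\le j\le k+1$. Define the $k\times k$ matrix
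\[
M_{ij}=H(q_i,q_{j-1})-2H(q_i,q_j)+H(q_i,q_{j+1}).
\]
Below, $\|\cdot\|$ is the maximal absolute row sum, and all estimates as $n\to\infty$ are uniform in $k$.

\begin{lemma}\label{lem:matrix}
For large $n$, we have $\|M\|=O(h)$ and $\|M^{-1}\|=O(1/h)$.
\end{lemma}

\begin{proof}
For $i<j$ all three terms vanish. For $i=j$ we get $g(q_i,q_{i-1})=(\lambda+o(1))h$, where $\lambda=\partial_pg(p_0,p_0)>0$. For $i>j$ the entry is a second difference of the smooth function $g(q_i,\cdot)$, hence $O(h^2)$. As $kh=o(1)$, it follows that $\|M-\lambda hI\|=o(h)$.
\end{proof}

\subsection{Constructing points on the line}

\begin{lemma}\label{lem:fast}
For every $L\ge1$ there are $c>0$ and $\eta\in(0,1)$ such that the following holds for each $\gamma>0$ and all large $n$. Let $1\le k\le c\sqrt{n^{1-p_0}/\log n}$, and let $\Phi_1,\dots,\Phi_k$ be $L$-Lipschitz on $[0,1]$. Then one configuration of at most $n$ pairs imitates $\Phi_i$ at $q_i$ for every $i$, with accuracy $\gamma$ and range $\eta$.
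\end{lemma}

\begin{proof}
Assume $\Phi_i(0)=0$. Put $N=\lfloor n/(6k)\rfloor$ and $r=1/(4kN)$, so that $1/n\le r\le3/n$. Define $A_1,\dots,A_k$ by
\[
\sum_jM_{ij}A_j(t)=r^{-q_i}\Phi_i(t).
\]
We have $r^{-q_i}\le n^{p_0+1/\log n}\le3n^{p_0}$. By Lemma \ref{lem:matrix}, each $A_j$ has Lipschitz constant $O(Lkn^{p_0}\log n)$. Choose $c$ so small that this is at most $n/(12k)\le N$.

\emph{The points.} Put marked $x$-points at the even multiples of $r$ in $[0,1]$ and marked $y$-points at the odd multiples. Call the intervals between them \emph{arms}. An arm is \emph{rising} if its left end is an $x$-point, and \emph{falling} otherwise. Each arm receives a \emph{threshold} $q$ and two inner points, at distance $u(q)r$ from its two ends. Read from its marked $x$-point, its four points are $x,y',x',y$. Deleting the point at $1$ leaves a configuration of $6kN\le n$ pairs.

To assign the thresholds, divide each period $[(s-1)/N,s/N]$ into $k$ \emph{units} of four arms. Its $j$-th unit has charge
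\[
e=\lfloor A_j(s/N)\rfloor-\lfloor A_j((s-1)/N)\rfloor\in\{-1,0,1\}.
\]
If $e=0$, all four arms have threshold $q_j$. If $e=1$, the rising arms have threshold $q_j$ and the falling arms have thresholds $q_{j-1}$ and $q_{j+1}$. If $e=-1$, the roles of rising and falling are exchanged.

\emph{The function $\Psi$.} Fix $p=q_i$. Put $\Psi(0)=0$. On an arm with threshold $q$, writing $H=H(p,q)$, $g=g(p,q)$ and $\beta=\beta(q)$, require
\[
\Psi(y)-\Psi(x)=r^p(1-H),\qquad \Psi(y')-\Psi(x)=\Psi(y)-\Psi(x')=\tfrac12r^p(1-H+\beta^p).
\]
Then
\[
R(x',y')=0,\qquad R(x,y)=r^pH,\qquad R(x,y')=R(x',y)=\tfrac12r^p(H-g).
\]
All four values are nonnegative, and one of the two matchings of the four points has $R=0$ on both arcs. This gives (d). Indeed, the remaining marked points can be paired along arms. On those arms we match all four points, and on every other arm we match the two inner points. Property (c) holds for large $n$.

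\emph{Property (a).} Across the $j$-th unit of a period, $\Psi$ increases by $e\,r^pM_{ij}$. Let $t$ be the left end of a unit. The total charge of the $j$-th units to the left of $t$ equals $\lfloor A_j(t')\rfloor$ for some $t'$ with $|t'-t|\le1/N$. It thus differs from $A_j(t)$ by at most $2$. Hence
\[
|\Psi(t)-\Phi_i(t)|\le2r^p\|M\|=o(r^p).
\]
Within a unit, $\Phi_i$ varies by at most $4Lr=o(r^p)$. Moreover $p$ and all thresholds are $p_0+o(1)$, so $H=o(1)$. Therefore, uniformly over all points $z$,
\begin{equation}\label{eq:shape}
\Psi(z)=\Phi_i(z)+r^p\bigl(\psi(z)+o(1)\bigr).
\end{equation}
Here $\psi$ takes the values $0,\ u_0^{p_0},\ 1-u_0^{p_0},\ 1$ at the points $x,y',x',y$ of an arm, with $u_0=u(p_0)\in(1/3,1/2)$. This proves (a) for large $n$.

\emph{Property (b).} Only pairs $(x,y)$ that do not lie in a common arm remain to be checked. In units of $r$, modulo $2$ and up to $o(1)$, the $x$-points are at $0,\pm(1-u_0)$ and the $y$-points are at $1,\pm u_0$. There are two cases.
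\begin{itemize}
\item Both points are inner and $|x-y|=(1+o(1))r$. Then $\psi(y)-\psi(x)=\beta(p_0)^{p_0}<3^{-p_0}$.
\item We have $|x-y|\ge3r/2$. Then we use $\psi(y)-\psi(x)\le1$.
\end{itemize}
Put $\kappa'=(1-(2/3)^{p_0})/2$. In both cases \eqref{eq:shape} gives, for large $n$,
\[
R(x,y)\ge\kappa'|x-y|^p-L|x-y|.
\]
This is nonnegative when $|x-y|\le\eta:=(\kappa'/L)^{1/(1-p_1)}$.
\end{proof}

\subsection{Proof of the lower bound}

\begin{lemma}\label{lem:list}
Fix $m\ge1$ and $d,\eps'\in(0,1)$. There are $c,\eta>0$ such that the following holds for all large $n$. Take any $k\le c\sqrt{n^{1-p_0}/\log n}$ targets of $2m$ points with gaps at least $d$. Then there is a configuration of at most $n$ pairs in $[0,1]$ such that, for each $i$, every optimal matching at $q_i$ has exactly $m$ arcs longer than $\eta$, and their endpoints are within $\eps'$ of the respective points of the $i$-th target.
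\end{lemma}

\begin{proof}
Take $c,\eta$ from Lemma \ref{lem:fast} with $L=4/d$, and then $\sigma,\gamma$ from Lemma \ref{lem:long}. Apply Lemma \ref{lem:fast} with $\Phi_i$ a $\sigma$-profile of the $i$-th target at $q_i$, and conclude by Lemma \ref{lem:long}.
\end{proof}

Now take $m=1$, $d=2/3$, $\eps'=(1/3-\eps)/2$ and $k=\lfloor c\sqrt{n^{1-p_0}/\log n}\rfloor$. Let the targets alternate between $(0,2/3)$ and $(1/3,1)$. For large $n$ all the $q_i$ lie in $[p_0,p_1]$, and the long arcs at consecutive $q_i$ $\eps$-cross. Hence $W_n^*\ge k-1$, which completes the proof of Theorem \ref{thm:speed}.

\end{document}
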